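# Trimmed Density Ratio Estimation without Clearance or a Known Inlier Proportion

Claude

*Autonomous unpublished manuscript*

## Abstract

The trimmed estimator of Liu, Takeda, Suzuki and Fukumizu protects density ratio estimation against outliers with large ratio values. Its guarantee requires the exact number of outliers, a gap between them and every inlier, a bounded ratio and a quadratically large reference sample. We give a polynomial-time estimator that needs none of these. An adversary may add any number of points to an unknown half-space, which can contain most of the inliers, and a sparse log-linear ratio is still estimated at the minimax rate for clean data. For log-concave reference distributions, it suffices that the log ratio of each outlier exceeds the reference mean by an arbitrarily small fixed margin. At margin zero no estimator is consistent, and at negative margins we prove a low-degree lower bound even for strong signals.

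## 1 Introduction

Density ratio estimation (DRE) compares a dataset $X_p$ with a reference dataset $X_q$ by fitting $p/q$ directly. We use the log-linear model $p/q\propto\exp\langle\delta^*,f\rangle$, where $\delta^*\in\mathbb R^d$ has at most $k$ nonzero entries. A few points with large ratio values can ruin the usual estimator. Liu et al. [14] studied two sources of such points, and we consider a harder form of each.

**Concealed attack.** An attacker inspects the data and inserts points in the direction of the change. We do not know how many there are, and they may lie among the genuine samples.

**Large volatile region.** The model is correct where the ratio is moderate. Elsewhere the ratio is large and follows no model. That region may carry a constant share of both distributions.

Several methods address related problems. Smola et al. [22] threshold the ratio, which gives a nonconvex problem for log-linear models. Liu et al. [14] trim a prescribed proportion of the data, and leave open the removal of their assumption that the right proportion is known. Nagumo and Fujisawa [17, 18] allow heavy contamination of both datasets, provided that a weight function chosen in advance is small on the outliers. Song et al. [23] analyze the local sensitivity of a Hellinger criterion. For clean data with a bounded ratio, comparable sample sizes are known to suffice [9, 10].

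General robust estimators allow arbitrary outliers. Their error does not vanish at a fixed contamination level [4], and efficient sparse versions use about $k^2$ samples [1, 2]. Consistency under a majority of outliers is known for regression with an oblivious adversary [8]. We know of no earlier consistency result for DRE with an unknown number of adaptive outliers that overlap the inliers.

Our Theorem 2 compares with the outlier theorem of [14] as follows. Here $G$ is the set of inliers, $n=\min(|G|,n_q)$, and the margin and regularity constants are fixed.

| | [14, Theorem 2] | This paper |
|---|---|---|
| Number of outliers | known exactly | unknown, unrestricted |
| Log ratio of an outlier | above every inlier, plus a gap | above a reference average, plus any margin |
| Ratio and features | bounded | may be unbounded |
| Reference sample | quadratic in the number of inliers | no relation required |
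| Error | $\sqrt{k\log d/n}$ | $\sqrt{k\log(ed/k)/n}$, minimax |

Our objective is a smoothed form of the thresholded criterion of [22]. The main observation is that, when the threshold is low enough, every outlier that escapes trimming pushes the estimate *toward* $\delta^*$. We add a convex constraint that excludes spurious stationary points, and we use its slack to select the threshold.

Fitting only on one side of the fitted index goes back to Powell [19]. Related sign arguments appear in learning with Massart noise [5, 7]. Our treatment of stationary points follows [15, 16].

Section 2 reviews trimmed DRE. Sections 3 and 4 define and compute the estimator. Section 5 states its guarantees, and Section 6 gives lower bounds. All proofs are in the Appendix.

## 2 Preliminary: Trimming a Fixed Proportion

Write $n_p=|X_p|$ and $n_q=|X_q|$. Let $E$ be expectation under the reference distribution $Q$, and let $\hat E$ be the average over $X_q$. Apart from its penalty, the estimator of [14] solves

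$$
\max_\delta\ \min_{0\le w_i\le 1/n_p,\ \sum_i w_i=\nu}\ \sum_{x_i\in X_p}w_i\Big(\langle\delta,f(x_i)\rangle-\log\hat E e^{\langle\delta,f\rangle}\Big).\tag{1}
$$

Once outliers overlap the inliers, tuning $\nu$ is not enough.

**Proposition 1.** *Let $f(x)=x$, $Q=N(0,I_2)$ and $P=N(e_1,I_2)$, so that $\delta^*=e_1$. Contaminate $P$ by a point mass at $(1,1)$ with any weight in $(0,1)$. For no $\nu\in(0,1]$ does $\delta^*$ solve the population version of (1).*

## 3 Trimming Both Datasets

### 3.1 Tail Averages

A *score* is an affine function of the features. We write it as $u=\langle\theta,F\rangle$, where $F=(f-Ef,1)$ and $\theta=(\delta_u,Eu)$. The symbols $\|u\|$ and $\|u\|_1$ denote the Euclidean norm and the $1$-norm of $\theta$. This centering is used only in the analysis.

Fix $\beta\in(0,1]$. The average of the top $\beta$ fraction of the values of $u$ is

$$
T(u)=\sup_{0\le\omega\le1/\beta,\ E\omega=1}E[\omega u]=\inf_{a\in\mathbb R}\big\{a+\beta^{-1}E(u-a)_+\big\}.\tag{2}
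$$

This is the conditional value-at-risk. For $\beta<1$ the infimum is attained at a $(1-\beta)$-quantile [21], and for $\beta=1$ we have $T(u)=Eu$. The functional $T$ is sublinear, commutes with adding constants, and satisfies $Eu\le T(u)\le E|u|/\beta$. Define $\hat T$ by replacing $E$ with $\hat E$.

### 3.2 The Objective

Choose a margin $\gamma\in(0,1]$ and put

$$
s=\gamma/6,\qquad \phi(v)=\min\{1,(-v/s)_+\},\qquad \Phi(v)=\int_0^v\phi(y)\,dy,\qquad \Psi(v)=\int_0^v\phi(y)e^y\,dy .
$$

At a *level* $N\ge1$, we model the intensity of $X_p$ relative to $Q$ by $Ne^u$. Points of either dataset with $u\ge0$ are trimmed:

$$
\mathcal L_N(u)=\frac1N\sum_{x\in X_p}\Phi(u(x))-\hat E\,\Psi(u).
$$

The derivative in the direction of a score $h$ is

$$
S_N(u;h)=\frac1N\sum_{x\in X_p}\phi(u(x))h(x)-\hat E[\phi(u)e^uh].
$$

Given parameters $A,\ell,R,M$, specified in Section 5, set

$$
\lambda_N=\frac{A}{\gamma^2}\sqrt{\frac{\ell}{\min(N,n_q)}},
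$$

$$
\mathcal U_N=\big\{u:\ \|\delta_u\|\le R,\ \ \lambda_N\|\delta_u\|_1\le1,\ \ \hat Eu\ge-M,\ \ \hat T(u)\le-2s\big\}.
$$

The set $\mathcal U_N$ is convex and compact. Its last constraint prevents a score from trimming everything. We call $u\in\mathcal U_N$ *stationary* if

$$
S_N(u;u'-u)-\lambda_N\big(\|\delta_{u'}\|_1-\|\delta_u\|_1\big)\le 1/n_q\quad\text{for all }u'\in\mathcal U_N.\tag{3}
$$

## 4 Optimization

We raise the level until the last constraint has slack.

> **Algorithm 1: Trimming with a Rising Level**
>
> For $N=1,e^s,e^{2s},\dots$, while $N\le n_p^2$:
> 1. Compute any stationary $u\in\mathcal U_N$.
> 2. If $\hat T(u)\le-3s$, stop and return $\hat\delta=\delta_u$.
>
> If no level passes the test, return $0$.

Although $\mathcal L_N$ is not concave, step 1 needs only the standard proximal gradient method.

**Proposition 2.** *Let $\Lambda=(1+1/s)(1+\hat E\|f-\hat Ef\|^2)$. A stationary point can be found by solving $O\big(\Lambda(2R+M)^2n_q^2n_p\big)$ strongly convex programs of polynomial size.*

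There are $O(\gamma^{-1}\log n_p)$ levels, and under Assumption 1 below the mean of $\Lambda$ is $O(d/\gamma)$. Algorithm 1 therefore runs in polynomial time. The bound on the number of programs does not depend on the magnitudes of the outliers.

## 5 Estimation Error in High-dimensional Settings

**Notations.** Define

$$
z=\langle\delta^*,f\rangle-T(\langle\delta^*,f\rangle)-\gamma,\qquad H=\{x:z(x)\ge0\}.
$$

The unknown set $H$ is where corruption is allowed. For example, let $\beta=1$, $\gamma=0.1$, $Q=N(0,I)$ and $P=N(\delta^*,I)$ with $\|\delta^*\|=1$. Then $H$ has $P$-probability above $0.81$.

### 5.1 A Base Theorem

We first bound the moments of the features under $Q$.

**Assumption 1.** *The vector $\delta^*$ has at most $k$ nonzero entries, where $1\le k\le d$, and $\|\delta^*\|\le R$. For some $K\ge1$, $\operatorname{cov}_Q(f)\preceq K^2I$. Each of the variables $f_j-Ef_j$ and $\langle\delta^*,f-Ef\rangle$ has $L^r(Q)$ norm at most $Kr$ for all $r\ge1$.*

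The untrimmed region must also carry information in every direction.

**Assumption 2.** *There is $\kappa\in(0,1)$ such that, for all scores $u,h$ with $T(u)\le0$,*

$$
Q\big(u\le0,\ |h|\ge\kappa\|h\|\big)\ge\kappa .
$$

This takes the place of restricted strong convexity in [14]. It follows from familiar conditions.

**Proposition 3.** *Suppose that $\|h\|_{L^2(Q)}\ge\sigma\|h\|$ and $\|h\|_{L^4(Q)}\le K\|h\|$ for every score $h$.*

*(a) Assumption 2 holds for every $\beta\le\sigma^4/(4K^4)$, with $\kappa$ depending only on $\sigma,K$.*

*(b) If $Q$ is log-concave and the $f_j$ are polynomials of degree at most $D$, it holds for $\beta=1$, with $\kappa$ depending only on $\sigma,K,D$.*

Part (a) allows discrete features. Part (b) covers centered Gaussian Markov networks with features $x_ix_j$, $i\le j$, when the covariance eigenvalues are bounded above and below.

Throughout this section,

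$$
M=KR/\beta+2,\qquad \ell\ge\max\{2,\log(2d/k)\},\qquad A\ge A_0 .
$$

The constants $A_0\ge1$ and $c,C>0$ depend only on $K,R,\kappa,\beta$. The set $X_q$ is an i.i.d. sample from $Q$, independent of the uncorrupted sample in $X_p$.

The base theorem concerns inliers whose ratio is capped on $H$. Both settings will be reduced to this case.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $G_0$ consist of $m$ i.i.d. points from a law $P_0$ with $dP_0/dQ\propto w\,e^{\min(z,0)}$, where $0\le w\le1$. Put*

$$
n=\min(m,n_q),\qquad \bar\eta=\sup_{\|h\|=1}E[(1-w)|h|],\qquad \varepsilon=\frac A{\gamma^2}\sqrt{\frac{k\ell}{n}}+\bar\eta .
$$

*Suppose that $n\ge\ell^3$ and $\varepsilon\le c\gamma$. With probability at least $1-C\gamma^{-1}e^{-\ell}$, simultaneously for all finite multisets $B\subset H$, every run of Algorithm 1 on $X_p=G_0\cup B$ satisfies*

$$
\|\hat\delta-\delta^*\|\le C\varepsilon .
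$$

### 5.2 The Outlier Setting

**Setting.** We have $X_p=G\cup B$, where $G$ is an i.i.d. sample from $P$ and $dP/dQ\propto e^{\langle\delta^*,f\rangle}$. The adversary chooses any finite multiset $B\subset H$ after seeing $G$, $X_q$ and $\delta^*$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $n=\min\{e^{-\mathrm{KL}(Q\|P)}|G|,\ n_q\}$. If $n\ge C(\ell^3+A^2\gamma^{-6}k\ell)$, then with probability at least $1-C\gamma^{-1}e^{-\ell}$,*

$$
\|\hat\delta-\delta^*\|\le\frac{CA}{\gamma^2}\sqrt{\frac{k\ell}{n}} .
$$

Neither the bound nor the sample size condition involves $B$, and the algorithm does not use $|G|$. For fixed $\gamma$ and bounded $\mathrm{KL}(Q\|P)$, taking $\ell=\log(2d/k)$ plus a large constant gives, with probability $0.99$,

$$
\|\hat\delta-\delta^*\|=O\left(\sqrt{\frac{k\log(ed/k)}{\min(|G|,n_q)}}\right).
$$

If $k$ is unknown, take $\ell$ of order $\log(2d)$. The theorem also permits margins as small as $C(k\ell/n)^{1/6}$.

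**Remark.** Separated outliers are a special case. If the log ratio of every outlier exceeds that of every inlier by $2\gamma$, then $B\subset H$ except with probability $e^{-c\gamma^2|G|}$. This holds for every $\beta$ (Section A.6).

### 5.3 The Truncation Setting

**Setting.** The set $X_p$ is an i.i.d. sample from $P$. For some unknown $\zeta>0$, the densities satisfy $p=\zeta e^zq$ outside $H$. Inside $H$, the law $P$ is arbitrary. Put

$$
\nu=P(H^c),\qquad \eta=Q\big(H\cap\{p<\zeta q\}\big),\qquad \psi(\eta)=\sup_{Q(V)\le\eta,\ \|h\|=1}E[1_V|h|].
$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and put $n=\min(\nu n_p,n_q)$. If $n\ge C(\ell^3+A^2\gamma^{-6}k\ell)$ and $\psi(\eta)\le c\gamma$, then with probability at least $1-C\gamma^{-1}e^{-\ell}$,*

$$
\|\hat\delta-\delta^*\|\le\frac{CA}{\gamma^2}\sqrt{\frac{k\ell}{n}}+C\psi(\eta).
$$

*We always have $\psi(\eta)\le K\sqrt\eta$. If $\|h\|_{L^r(Q)}\le Kr\|h\|$ for all scores and all $r\ge1$, then $\psi(\eta)\le eK\eta\log(e/\eta)$.*

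Suppose the ratio in the volatile region is at least its value $\zeta$ at the boundary. Then $\eta=0$, and we obtain the clean rate. In contrast, the bound in [14, Theorem 3] contains $\sqrt k$ times the fraction of $X_q$ in the truncated region, so it gives consistency only when that fraction vanishes.

## 6 Lower Bounds

We now take $\beta=1$ and $f(x)=x$, and also allow $\gamma\le0$ in the definition of $H$. All the examples satisfy Assumptions 1 and 2 with absolute constants.

**Theorem 4.**

*(a) Let $k\le d/8$ and $n=\min(|G|,n_q)\ge k\log(ed/k)$. For every estimator there are Gaussian $P,Q$ with $k$-sparse $\delta^*$, $\|\delta^*\|\le1$ and no outliers, for which the error is at least $c\sqrt{k\log(ed/k)/n}$ with probability at least $c$.*

*(b) If $\gamma=0$, no estimator is consistent in the outlier setting, even for $d=1$ and known $Q$.*

*(c) Fix $\gamma<0$, and let $d\ge k^2$ and $Q=N(0,I_d)$. Let $\mathbb P_0$ be the law of the data when $\delta^*=0$ and there are no outliers. There is a mixture $\mathbb P_1$ of instances with $k$-sparse unit vectors $\delta^*$, expected inlier proportion $|\gamma|/(2+|\gamma|)$ and all outliers in $H$, with the following property. If $Dn_p=o(k^2)$, then uniformly over polynomials $\pi$ of degree at most $D$ in the data,*

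$$
|\mathbb E_1\pi-\mathbb E_0\pi|\le o(1)\sqrt{\operatorname{Var}_0\pi}.
$$

Part (b) uses the degenerate parameter $\delta^*=0$. Part (c) shows that the sign of the margin also matters for signals of unit size. With $d=k^2$, Algorithm 1 needs $O(k\log k)$ inliers at any fixed positive margin. At any fixed negative margin, degree-$D$ tests fail with $o(k^2/D)$ samples. Such a bound is standard evidence of computational hardness [11], but it does not cover all polynomial-time algorithms.

## 7 Conclusion

Outliers with large ratio values need not be counted or separated from the inliers. Trimming both datasets at a rising level attains the clean minimax rate in polynomial time. The method still requires a clean reference sample, a lower bound on the margin, and bounds on the regularity constants. We have not optimized the dependence on $\gamma$.

## Appendix

### A.1 Proof of Proposition 1

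Let $\mathbb E$ refer to the contaminated law, and suppose $e_1$ is optimal. By the saddle point condition, there is a weight function $0\le w\le1$ with $\mathbb Ew=\nu$ that minimizes $\mathbb E[wx_1]$ and satisfies $\mathbb E[wx]=\nu e_1$.

A minimizer equals $1$ on $\{x_1<t\}$ and $0$ on $\{x_1>t\}$, for some $t\le\infty$. The inliers therefore contribute nothing to $\mathbb E[wx_2]$, which forces $w(1,1)=0$. Hence $t\le1$ and $\mathbb E[wx_1]<\nu$, a contradiction. ∎

### A.2 Proof of Proposition 2

In this proof, use the observable coordinates $\theta=(\delta_u,\hat Eu)$. In them, $\mathcal U_N$ has diameter at most $\Delta=2R+M$. Write the penalized objective as $J=J_1-J_2$, where

$$
J_1=\frac1N\sum_{X_p}\Phi(u)-\lambda_N\|\delta_u\|_1,\qquad J_2=\hat E\Psi(u).
$$

The function $J_1$ is concave. The gradient of $J_2$ is $\Lambda$-Lipschitz, because $|\Psi''|\le1+1/s$ almost everywhere. Start from $u\equiv-2s$ and iterate

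$$
\theta_{i+1}=\arg\max_{\theta\in\mathcal U_N}\big\{J_1(\theta)-\langle\nabla J_2(\theta_i),\theta\rangle-\Lambda\|\theta-\theta_i\|^2\big\}.
$$

Each step increases $J$ by at least $\frac\Lambda2\|\theta_{i+1}-\theta_i\|^2$. We have $J\le1$ and $J(\theta_0)\ge-n_p$. So within $O(\Lambda\Delta^2n_q^2n_p)$ steps, some step has length at most $1/(6\Lambda\Delta n_q)$.

The optimality condition for that step bounds the left side of (3) at $\theta_{i+1}$ by $3\Lambda\Delta\|\theta_{i+1}-\theta_i\|\le1/(2n_q)$. All the Lipschitz constants have polynomial bit length, so the remaining slack allows each program to be solved to polynomially many bits. ∎

### A.3 Proof of Proposition 3

Let $\|h\|=1$ and $T(u)\le0$.

(a) The Paley–Zygmund inequality gives $Q(|h|\ge\sigma/2)\ge9\sigma^4/(16K^4)$. Also $Q(u>0)<\beta$, since otherwise $\omega=1_{\{u>0\}}/Q(u>0)$ in (2) would give $T(u)>0$. Subtracting, we may take $\kappa=\min\{\sigma/2,\sigma^4/(4K^4)\}$.

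(b) Put $y=u-Eu$, so that $\{y\le0\}\subset\{u\le0\}$. Hölder's inequality gives $\|y\|_{L^2}^3\le\|y\|_{L^1}\|y\|_{L^4}^2$. Since $Ey=0$, Cauchy–Schwarz gives $\|y\|_{L^1}\le2\|y\|_{L^2}Q(y\le0)^{1/2}$. Hence $Q(u\le0)\ge\sigma^4/(4K^4)$, which also holds if $y=0$.

The Carbery–Wright inequality [3, Theorem 8] states that $Q(|h|\le t\|h\|_{L^2})\le CDt^{1/D}$ for log-concave $Q$ and nonzero polynomials $h$ of degree at most $D$, with $C$ absolute. Choose $t$ to make this at most $\sigma^4/(8K^4)$, and subtract. ∎

### A.4 Two Concentration Lemmas

We work in the setting of Theorem 1. Constants never depend on $A$ or $\gamma$. We take $A_0$ large and the constant in $\varepsilon\le c\gamma$ small.

By Assumption 1, $E|h|\le K\|h\|$ for every score, and

$$
T(z)=-6s,\qquad -KR/\beta-1\le Ez\le0,\qquad \|z\|_{L^r(Q)}\le Cr .
$$

Define

$$
N_*=\frac{m}{E[we^{\min(z,0)}]},\qquad \lambda=\lambda_{N_*}.
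$$

Taking $h=1$ shows that $E(1-w)\le\bar\eta$. By Jensen's inequality, the denominator is at least $e^{-E|z|}-\bar\eta\ge c$. Thus $m\le N_*\le Cm$ and $dP_0/dQ\le C$.

The condition $\varepsilon\le c\gamma$ implies $n\ge c^{-2}\gamma^{-6}$. Hence $N_*\le m^2\le n_p^2$ and $1/n_q<s$. We also have

$$
\sqrt k\lambda\le\varepsilon\le1,\qquad \sqrt{\ell/n}\le C\gamma^2\lambda/A,\qquad \frac1{\gamma n_q}\le\lambda^2.\tag{4}
$$

**Lemma 1.** *Let $x_1,\dots,x_{n'}$ be either $G_0$ or $X_q$. Let $g(x,y)$ be a fixed function with $g(x,0)=0$ that is Lipschitz in $y$ with constant $\Gamma(x)=C\gamma^{-1}(1+|z(x)|)$. Put*

$$
Z(h)=\frac1{n'}\sum_ig(x_i,h(x_i))-\mathbb E\,g(x_1,h(x_1)).
$$

*With probability at least $1-e^{-\ell}$, every score $h$ satisfies*

$$
|Z(h)|\le\frac{C\gamma}{A}\big(\lambda\|h\|_1+\|h\|^2+k\lambda^2\big).
$$

*Proof.* Let $\sigma_i$ be independent random signs, and let $W=\frac1{n'}\sum_i\sigma_i\Gamma(x_i)F(x_i)$. Latała's inequality [12, Corollary 2] states that i.i.d. symmetric variables satisfy, for $n'\ge\ell\ge2$,

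$$
\Big\|\sum_{i\le n'}Y_i\Big\|_{L^\ell}\le C\sup_{2\le r\le\ell}\frac\ell r\Big(\frac{n'}\ell\Big)^{1/r}\|Y_1\|_{L^r}.
$$

By Cauchy–Schwarz, each coordinate of $\Gamma F$ has $L^r$ norm at most $Cr^2/\gamma$, under both $Q$ and $P_0$. Since $n'/\ell\ge\ell^2\ge r^2$, we have $\ell r(n'/\ell)^{1/r}\le r^{2/r}\sqrt{n'\ell}\le3\sqrt{n'\ell}$. By (4), each coordinate of $W$ therefore has $L^\ell$ norm at most $C\gamma\lambda/A$.

For $j\ge1$, let $t_j=2^jk\lambda^2$ and $\mathcal D_j=\{h:\lambda\|h\|_1\le t_j,\ \|h\|^2\le t_j\}$. Let $\ell'$ be the conjugate exponent of $\ell$. For $h=\langle\theta,F\rangle\in\mathcal D_j$, interpolation gives

$$
\|\theta\|_{\ell'}\le\|\theta\|_1^{1-2/\ell}\|\theta\|_2^{2/\ell}\le(t_j/\lambda)(2^jk)^{-1/\ell}.
$$

Symmetrization costs a factor $2$ in $L^\ell$. By the contraction principle [13, Theorem 4.12], removing $1$-Lipschitz maps that vanish at zero from a Rademacher supremum costs another factor $2$. We apply it to the maps $y\mapsto g(x_i,y/\Gamma(x_i))$, and then use Hölder's inequality:

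$$
\Big\|\sup_{\mathcal D_j}|Z|\Big\|_{L^\ell}
\le4\Big\|\sup_{\mathcal D_j}|\langle\theta,W\rangle|\Big\|_{L^\ell}
\le\frac{C\gamma t_j}{A}\Big(\frac{d+1}{2^jk}\Big)^{1/\ell}
\le\frac{C\gamma t_j}{A}\,2^{-j/\ell}.
$$

The last step uses $(d+1)/k\le e^\ell$. By Markov's inequality, $\sup_{\mathcal D_j}|Z|\le eC\gamma t_j/A$ except with probability $2^{-j}e^{-\ell}$. Take a union bound over $j$. For a given $h$, use the least $j\ge1$ with $t_j\ge\lambda\|h\|_1+\|h\|^2+k\lambda^2$. This $t_j$ is at most twice that sum. ∎

**Lemma 2.** *With probability at least $1-3e^{-\ell}$, every score with $\|\delta_u\|\le R$ and $\lambda\|\delta_u\|_1\le1$ satisfies*

$$
|\hat Eu-Eu|\le s,\qquad|\hat T(u)-T(u)|\le s.
$$

*On the same event, if also $|Eu|\le M+1$, then*

$$
\Big|\frac1m\sum_{G_0}\phi(u)-E_{P_0}\phi(u)\Big|\le C/A .
$$

*Proof.* Apply Lemma 1 to $g=y$ and $g=y_+$ on $X_q$, and to $g=\phi(y)$ on $G_0$. For scores with the stated slopes and with $|Eu|\le C$, all three deviations are at most $C\gamma/A$, by (4). This proves the last claim.

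The first two claims are invariant under adding constants, so assume $Eu=0$. The claim for $\hat E$ follows for large $A_0$, and it covers $\hat T$ when $\beta=1$.

Let $\beta<1$. Since $|u|=2u_+-u$, both $E|u|$ and $\hat E|u|$ are at most $KR+1$. By Markov's inequality, the population and empirical $(1-\beta)$-quantiles have absolute value at most $(KR+1)/\min(\beta,1-\beta)$. Hence (2) gives

$$
|\hat T(u)-T(u)|\le\beta^{-1}\sup_{|a|\le C}|(\hat E-E)(u-a)_+|\le C\gamma/A\le s.\qquad∎
$$

### A.5 Proof of Theorem 1

Work on the event of Lemma 2. Let $N\le N_*$ and $u\in\mathcal U_N$. Since $\lambda_N\ge\lambda$, the lemma gives

$$
T(u)\le-s,\qquad -M-1\le Eu\le0.\tag{5}
$$

Fix a constant $M_1\ge2E|z|/\kappa$, so that $Q(z<-M_1)\le\kappa/2$. Applying Assumption 2 to $u+s$, we obtain for every score $h$

$$
Q(V_{u,h})\ge\kappa/2,\qquad V_{u,h}=\{u\le-s,\ |h|\ge\kappa\|h\|,\ z\ge-M_1\}.\tag{6}
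$$

**Step 1: the algorithm does not stop at very low levels.** Since $N_*\ge m$, (6) gives

$$
E_{P_0}\phi(u)\ge E[we^{\min(z,0)}\phi(u)]\ge\tfrac\kappa2e^{-M_1}-\bar\eta .
$$

By Lemma 2 and $\phi\ge0$, there is a constant $c_1\in(0,1/e]$ with

$$
\sum_{X_p}\phi(u)\ge\tfrac\kappa4e^{-M_1}m\ge2c_1N_* .
$$

If $N<c_1N_*$, then $S_N(u;1)\ge1$, because $\phi(v)e^v\le1$. If a stationary $u$ passed the stopping test, then $u+s$ would lie in $\mathcal U_N$. Condition (3) would give $s\le1/n_q$, which is false.

**Step 2: the gradient points toward the truth.** Let $N\in[c_1N_*,N_*]$ be a level and let $u\in\mathcal U_N$. Put

$$
a=\log(N_*/N)\in[0,C],\qquad u^*=z+a,\qquad h=u^*-u .
$$

By (5), $\|h\|\le C$. For $x\in H$ we have $u^*(x)\ge0$, while $\phi(u(x))>0$ forces $u(x)<0$. Therefore

$$
\phi(u(x))\,h(x)\ge0\qquad\text{for all }x\in H.\tag{7}
$$

So we may drop every point of $B$:

$$
S_N(u;h)\ge\frac mN\cdot\frac1m\sum_{G_0}g_1(x,h(x))-\hat E\,g_2(x,h(x)),\tag{8}
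$$

where $g_1(x,y)=\phi(u^*(x)-y)\,y$ and $g_2(x,y)=e^{u^*(x)-y}g_1(x,y)$.

We check that Lemma 1 applies. Write $v=u^*(x)-y$, so that $|y|\le|z(x)|+a+|v|$. The derivative $\phi'(v)$ vanishes outside $[-s,0]$ and has size at most $1/s$. The derivative of $\phi(v)e^v$ has size at most $(1+1/s)e^v1_{\{v<0\}}$, and $|v|e^v\le1$ for $v<0$. Thus $g_1$ and $g_2$ are $C\gamma^{-1}(1+|z(x)|)$-Lipschitz in $y$.

There are at most $C/\gamma$ levels in $[c_1N_*,N_*]$, and they are deterministic. Apply Lemma 1 to $g_1$ and $g_2$ at each of them. The resulting event, intersected with that of Lemma 2, has probability at least $1-C\gamma^{-1}e^{-\ell}$. It does not depend on $B$.

The population value of the right side of (8) is

$$
E\big[\phi(u)\big(we^{\min(u^*,a)}-e^u\big)h\big]
\ge E\big[\phi(u)\big(e^{\min(u^*,a)}-e^u\big)h\big]-e^a\bar\eta\|h\| .
$$

Where $\phi(u)>0$ we have $u<0\le a$, so $\min(u^*,a)-u$ has the sign of $h$. The last integrand is therefore nonnegative everywhere.

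On $V_{u,h}$ we have $\phi(u)=1$, $\min(u^*,a)\ge-M_1$ and $|\min(u^*,a)-u|\ge\min(|h|,s)$. Also,

$$
|e^y-e^{y'}|\ge\tfrac12e^{\max(y,y')}\min(|y-y'|,1).
$$

So on $V_{u,h}$ the integrand is at least $\frac12e^{-M_1}|h|\min(|h|,s)$. By (6), its expectation is at least $c\|h\|\min(\|h\|,\gamma)$.

Since $m/N\le1/c_1$, the sampling error in (8) is at most $(C\gamma/A)(\lambda\|h\|_1+\|h\|^2+k\lambda^2)$. Since $\|h\|\le C$, we have $\gamma\|h\|^2\le C\|h\|\min(\|h\|,\gamma)$. For large $A_0$ we conclude that

$$
S_N(u;h)\ge c\|h\|\min(\|h\|,\gamma)-C\varepsilon\|h\|-\lambda\|h\|_1-\varepsilon^2 .\tag{9}
$$

**Step 3: a stationary point that can move toward $u^*$ is accurate.** In the setting of Step 2, suppose that $u$ is stationary and that

$$
u+\tau h\in\mathcal U_N\qquad\text{for }\tau=s/(1+a).\tag{10}
$$

Using this point in (3), together with convexity of the $1$-norm, gives

$$
S_N(u;h)\le\lambda_N(\|\delta^*\|_1-\|\delta_u\|_1)+\frac1{\tau n_q}.
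$$

Let $I$ be the support of $\delta^*$. Since $\delta_h=\delta^*-\delta_u$ and $\|h\|_1\le\|\delta_h\|_1+\|h\|$,

$$
\|\delta^*\|_1-\|\delta_u\|_1\le2\|(\delta_h)_I\|_1-\|\delta_h\|_1\le3\sqrt k\|h\|-\|h\|_1 .
$$

We have $\lambda\le\lambda_N\le C\lambda$ and $\tau\ge c\gamma$. By (4),

$$
S_N(u;h)\le C\varepsilon\|h\|-\lambda\|h\|_1+C\varepsilon^2 .
$$

Comparison with (9) yields $\|h\|\min(\|h\|,\gamma)\le C\varepsilon(\|h\|+\varepsilon)$. If $\|h\|>\varepsilon$, then $\min(\|h\|,\gamma)\le2C\varepsilon<\gamma$. In either case,

$$
\|\delta_u-\delta^*\|\le\|h\|\le C\varepsilon .\tag{11}
$$

**Step 4: stopping at a level in $[c_1N_*,N_*]$ is safe.** We have $\lambda_N\|\delta^*\|_1\le C\lambda\sqrt kR\le1$, so Lemma 2 applies to $u^*$. It gives

$$
\hat Eu^*\ge Ez-s\ge-M,\qquad \hat T(u^*)\le a-5s.\tag{12}
$$

Thus $u^*$ satisfies the first three constraints of $\mathcal U_N$, and so does $u+\tau h$. If $u$ passes the stopping test, convexity gives

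$$
\hat T(u+\tau h)\le-3s(1-\tau)+\tau(a-5s)\le-3s+\tau a\le-2s .
$$

Hence (10) holds, and the output satisfies (11).

**Step 5: the algorithm stops by level $N_*$.** Suppose it reaches the largest level $N\le N_*$. Then $a<s$, so $N\ge c_1N_*$, and (12) shows that $u^*\in\mathcal U_N$. By convexity, every stationary $u$ at this level satisfies (10), and hence (11). Since $\varepsilon\le c\gamma$,

$$
\hat T(u)\le s+T(u^*)+T(-h)\le s+(a-6s)+K\|h\|/\beta\le-3s .
$$

So $u$ passes the test. Together with Steps 1 and 4, this proves the theorem. ∎

### A.6 Proof of Theorem 2

For the analysis only, keep each $x\in G$ independently with probability $e^{-z(x)_+}$. Discarded points lie in $H$, so we may count them as part of $B$. Conditional on which indices are kept, the kept points are i.i.d. with density proportional to $e^{\min(z,0)}$ relative to $Q$. This is the setting of Theorem 1 with $w=1$.

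Write $dP/dQ=e^{t+z}$. Then $t+Ez=-\mathrm{KL}(Q\|P)$. As $Ez\le0$, the probability of keeping a point is

$$
e^tE\,e^{\min(z,0)}\ge c\,e^{-\mathrm{KL}(Q\|P)} .
$$

By Chernoff's inequality, the number kept is at least half its mean, except with probability $e^{-cn}\le e^{-\ell}$. Theorem 1 now gives the result. ∎

For the Remark, take $a=-2\gamma$ in (2). Since $T(z)=-\gamma$, we get $E(z+2\gamma)_+\ge\beta\gamma$. Cauchy–Schwarz gives $Q(z>-2\gamma)\ge c\gamma^2$. The same bound holds under $P$, because $dP/dQ$ increases with $z$. So some inlier has $z>-2\gamma$, except with probability $e^{-c\gamma^2|G|}$. Every point whose log ratio exceeds that inlier's by $2\gamma$ lies in $H$.

### A.7 Proof of Theorem 3

Keep each $x\in X_p$ independently with probability $\min\{1,\zeta q(x)/p(x)\}$. Almost surely, every point outside $H$ is kept. The kept points have density proportional to

$$
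\min(p,\zeta q)=\zeta\,w\,e^{\min(z,0)}q,
$$

where $0\le w\le1$ and $w=1$ outside $H\cap\{p<\zeta q\}$. Thus $\bar\eta\le\psi(\eta)$. At least $\nu n_p/2$ points are kept, except with probability $e^{-\nu n_p/8}\le e^{-\ell}$. Condition on the kept indices and apply Theorem 1.

Finally, Hölder's inequality gives $E[1_V|h|]\le\eta^{1-1/r}\|h\|_{L^r}$. The choices $r=2$ and $r=\log(e/\eta)$ give the two bounds on $\psi$. ∎

### A.8 Proof of Theorem 4

(a) Take $(P,Q)=(N(\delta,I),N(0,I))$ if $|G|\le n_q$, and $(P,Q)=(N(0,I),N(-\delta,I))$ otherwise. In both cases $\delta^*=\delta$, and we have the classical sparse mean problem with $n$ observations.

The sparse Varshamov–Gilbert lemma [20] gives $J\ge2$ binary vectors with $k$ ones, pairwise Hamming distance at least $k/2$, and $\log J\ge\frac k8\log(1+\frac d{2k})$. Scale them by $c\sqrt{\log(ed/k)/n}$. For small $c$, they have norm at most $1$, and each data law has divergence at most $\frac1{16}\log J$ from the law with $\delta=0$. Fano's method [24, Theorem 2.5] then gives an error of at least half their minimum separation, with probability bounded below.

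(b) Let $Q$ be uniform on $[-1,1]$, and let $dP_1/dQ=e^x/\sinh1$. This density exceeds $0.3$, so $P_1=0.3Q+0.7P'$ for some law $P'$.

A sample from $P_1$ is a clean sample with $\delta^*=1$. It is also a sample with $\delta^*=0$, about 30% inliers, and outliers drawn from $P'$. These outliers are allowed, since $H$ is the whole space when $\delta^*=0$ and $\gamma=0$. No estimator can converge to both parameters.

(c) We use the hidden-direction construction of [6]. Put $\nu=|\gamma|/(2+|\gamma|)$ and

$$
\mu=\nu N(1,1)+(1-\nu)\,\mathrm{Unif}[\gamma,0].
$$

This law has mean zero. Let $v$ be $k^{-1/2}$ times the indicator of a uniformly random $k$-subset of the coordinates. Given $v$, draw each point of $X_p$ with law $\mu$ along $v$ and an independent standard Gaussian component orthogonal to $v$. The first mixture component is $N(v,I)$, so $\delta^*=v$. The second lies in $H=\{\langle v,x\rangle\ge\gamma\}$.

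Expand $d\mu/dN(0,1)=\sum_ja_j\mathsf h_j$ in orthonormal Hermite polynomials. Then $a_0=1$, $a_1=0$, and $\chi=\sum_{j\ge2}a_j^2$ is finite and depends only on $\gamma$.

Let $v'$ be an independent copy of $v$, and put $Y=k\langle v,v'\rangle$. Under $N(0,I)$,

$$
E[\mathsf h_i(\langle v,x\rangle)\mathsf h_j(\langle v',x\rangle)]=1_{\{i=j\}}(Y/k)^j.
$$

Let $\mathcal R$ be the projection of $d\mathbb P_1/d\mathbb P_0$ onto polynomials of degree at most $D$. The likelihood ratio does not involve $X_q$, so

$$
\|\mathcal R\|_{L^2(\mathbb P_0)}^2
=\mathbb E\sum_{j_1+\dots+j_{n_p}\le D}\ \prod_ia_{j_i}^2(Y/k)^{j_i}
\le1+\sum_{1\le t\le D/2}\binom{n_p}{t}\chi^t\,\mathbb E(Y/k)^{2t}.
$$

Here $t$ counts the nonzero indices. Each contributing index is at least $2$, and $0\le Y/k\le1$.

The $r$-th factorial moment of the hypergeometric variable $Y$ is at most $(k^2/d)^r\le1$. Hence $\mathbb EY^{2t}$ is at most the number of partitions of a $2t$-set, which is at most $(2t)^{2t}$. Using $\binom{n_p}{t}\le(en_p/t)^t$, we obtain

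$$
\|\mathcal R\|_{L^2(\mathbb P_0)}^2-1\le\sum_{t\ge1}\big(2e\chi Dn_p/k^2\big)^t=o(1).
$$

Finally, $\mathbb E_1\pi-\mathbb E_0\pi=\mathbb E_0[(\mathcal R-1)(\pi-\mathbb E_0\pi)]$, and Cauchy–Schwarz completes the proof. ∎
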